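# A Short Proof that Greedy Merging Solves k-Median on an HST

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A coreset replaces a large pointset by a small weighted one on which every clustering has nearly the same cost. Sampling one requires a rough clustering of the input, and a quick way to get this is to embed the points in a hierarchically separated tree (HST) and cluster there. The tree problem should then be solved exactly, in about the time it takes to read the tree.

Draganov [1] proposes doing this from the bottom up. His main theorem (Theorem 2 there) says that if both children of a node carry optimal k-median clusterings, then k cheapest merges give an optimal k-median clustering of the node. He uses it to argue for an O(n) runtime.

The statement needs one correction. It lets centers sit on internal nodes, at path-length distance from the leaves, and **in that form it is false**. Section 3.2 gives a counterexample with eight leaves. We prove the theorem for centers on leaves, that is, on the embedded points. Nothing else is weakened: the children's optimal clusterings are arbitrary, and so is the tie-breaking. The proof also covers any number of children, any ultrametric and the k-means objective.

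The idea is to compare the current centers with a smaller set B. By pigeonhole, some center c is at least as close to another center as it is to B. The identity max + min = sum then shows that merging c away costs us no more than adding c would save B. Induction on the merges finishes the proof.

We recover the O(n) runtime for leaf centers by a separate one-pass algorithm. The only outside result we use is linear-time selection, and only for that runtime.

## 2 Related Work

Cohen-Addad et al. [2] showed that a greedy algorithm solves k-median exactly on a 2-RHST. The closest work is by Draganov et al. [3], who find nested optimal clusterings with leaf centers, for all k and in any ultrametric, in sorting time. Their proof studies the optimal centers of subtrees, builds a second, "relaxed" ultrametric from cost decreases, and solves k-center there by farthest-first traversal. Our proof of the merging theorem needs no auxiliary metric, no second clustering problem and no description of the optimal centers. Note also that nestedness does not directly give the merging theorem, since two optimal k-clusterings need not form an optimal 2k-clustering.

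Moving one element from a larger solution to a smaller one is a standard way to analyze greedy algorithms. It was used for phylogenetic diversity by Steel [4] and, with nearest-point projections, for ultrametric perimeters by Grinberg and Petrov [5]. General frameworks include laminar convex functions [6] and concave phylogenetic functions [7]. Our Theorem 1 is an exchange inequality of this known type. Chrobak, Kenyon and Young [8] also compare two solutions through nearest centers, to prove an O(log n) ratio for greedy deletion in general metrics.

Our contributions are the direct proof of the exchange inequality, the invariant that applies it to merging, and the counterexample. We do not claim the algorithm of Section 3.4 as new. It is the folklore long-path decomposition, and its scores play the role of the cost decreases in [3]. The problem it solves is phylogenetic diversity on a tree, for which linear time is due to Spillner, Nguyen and Moulton [9].

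## 3 Algorithm Description

We first describe the merging procedure and settle where its centers may lie. We then prove it optimal and turn to the runtime.

### 3.1 The merging procedure

The 2-RHSTs of [1] are rooted binary trees with all leaves at the same depth and with edge weights that halve at each level going down. A node may have a single child, as must happen when the number n of leaves is not a power of two. We identify a node with the set of leaves below it.

We need much less structure. Take any rooted tree with labels $D(v)$ that are zero on leaves and never decrease towards the root, and set
$$d(x,y)=D(\operatorname{lca}(x,y)).$$
For k-median on a 2-RHST, $D(v)$ is twice the path length from $v$ down to a leaf. For k-means, square the labels. In every case, all leaves $x,y,z$ and internal nodes $N$ satisfy
$$d(x,z)\le\max\{d(x,y),\,d(y,z)\},\tag{1}$$
$$d(x,y)\le D(N)\ \text{ for } x,y\in N,\ \text{ with equality if they lie in different children of } N.\tag{2}$$

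A *k-clustering* of $N$ is a partition of its leaves into at most k clusters. A cluster $X$ costs $\min_c\sum_{x\in X}d(x,c)$, where $c$ ranges over leaves, and a clustering costs the sum over its clusters.

This minimum is attained inside $X$. Indeed, if $y$ is any leaf and $c$ is a closest point of $X$ to $y$, then (1) gives $d(x,c)\le d(x,y)$ for all $x\in X$. We fix one minimizer inside each cluster and call it the *center*.

For a nonempty set $B\subseteq N$, write
$$d(x,B)=\min_{b\in B}d(x,b),\qquad \operatorname{cost}(B)=\sum_{x\in N}d(x,B).$$
The optimal cost of a k-clustering is the minimum of $\operatorname{cost}(B)$ over $|B|\le k$. To pass between the two, take the centers of a clustering or group the leaves by their closest point of $B$.

A *merge* replaces two clusters by their union, which receives its own best center. Its *price* is the resulting increase in cost. The procedure starts from the clusters of $N$'s children and performs a cheapest merge for as long as more than k clusters remain.

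### 3.2 Placing the centers

In this subsection only, let centers sit on any node, with distances measured along paths. Consider a 2-RHST with edge weights 32, 16, 8, 4, 2, 1, so that its nodes lie at heights 63, 31, 15, 7, 3, 1, 0. We draw the branching nodes with their heights and omit the nodes with one child.

```
N (63)
├── L (31)
│   ├── u (15)
│   │   ├── E (1): leaves e1, e2
│   │   └── F (1): leaves f1, f2
│   └── leaf g
└── R (31)
    ├── w (7): leaves p, q
    └── leaf r
```

Let k = 3. The optimal clustering of $R$ consists of singletons. That of $L$ is $E,F,\{g\}$, at cost 4, because any other puts together two leaves at distance at least 30.

In a tree, a cluster of two leaves costs their distance, and a cluster of three costs half the sum of their pairwise distances. This gives the first four rows below. For the last two, splitting off $\{e_1,f_1\}$ gives the lower bounds 30 + 30 and 30 + 77, and a center at $u$ attains both.

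| Merge | Cost of the union | Price |
|---|---|---|
| $p$ with $q$ | 14 | 14 |
| $p$ or $q$ with $r$ | 62 | 62 |
| $\{p,q\}$ with $r$ | 69 | 55 |
| $E$ or $F$ with $g$ | 63 | 61 |
| $E$ with $F$ | 60 | 56 |
| $E\cup F$ with $g$ | 107 | 47 |

A merge between $L$ and $R$ sends every leaf of one of its two clusters, say $X$, through $N$. These leaves then pay at least $63|X|$ in total. Before, they paid at most $31|X|$, and nothing if $|X|=1$. The other cluster cannot get cheaper, so the price is at least 63.

The procedure is therefore forced to pay 14, then 55, then 56. It returns
$$E\cup F,\ \{g\},\ \{p,q,r\}\qquad\text{at cost }60+0+69=129.$$
However, there is a better clustering:
$$E\cup F\cup\{g\},\ \{p,q\},\ \{r\}\qquad\text{at cost }107+14+0=121.$$
Ranking the merges by the cost of the union gives the same suboptimal output. So Theorem 2 of [1] fails in this model.

Little is lost by keeping centers on leaves. Moving a center to the closest leaf of its cluster at most doubles each distance, by the triangle inequality. An optimal k-median solution with leaf centers is thus a 2-approximation for arbitrary centers.

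One could instead define the distance from a leaf $x$ to an internal node $v$ as $D(\operatorname{lca}(x,v))$. Any leaf of $v$ is then at least as good a center as $v$. Under that convention, the optimality results below hold with centers allowed on all nodes.

### 3.3 Optimality of the merges

We return to the setting of Section 3.1 and begin with a single merge.

**Theorem 1.** *Take any clustering of $N$ with $m$ clusters and any $B\subseteq N$ with $1\le|B|<m$. Let $S$ be a child of $N$ that contains more centers than points of $B$. Then for some center $c\in S$, merging its cluster with that of any closest other center has price at most*
$$\operatorname{cost}(B)-\operatorname{cost}(B\cup\{c\}).$$

*Proof.* We first find centers $c\in S$ and $c'\ne c$ with $d(c,c')\le d(c,B)$. If $B$ misses $S$, any such pair works by (2). Otherwise, (2) shows that each center in $S$ has a closest point of $B$ inside $S$, so two of them share one, say $b$. Name them so that $d(c',b)\le d(c,b)$. Then (1) gives $d(c,c')\le d(c,b)=d(c,B)$. In both cases we may replace $c'$ by any closest other center to $c$.

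For every leaf $x\in N$, two uses of (1) give
$$d(x,c')\le\max\{d(x,c),\,d(c,B)\}\le\max\{d(x,c),\,d(x,B)\},$$
while
$$d(x,B\cup\{c\})=\min\{d(x,c),\,d(x,B)\}.$$
Adding these and rearranging,
$$d(x,c')-d(x,c)\le d(x,B)-d(x,B\cup\{c\}).$$
Summed over $c$'s cluster, the left side bounds the price, since the union may use $c'$ as its center. The right side is nonnegative, so we may extend its sum to all of $N$. □

It remains to choose the sets $B$ that we compete against.

**Theorem 2.** *Let each child of $N$ carry an optimal k-clustering. Then performing cheapest merges until at most k clusters remain, with ties broken arbitrarily, gives an optimal k-clustering of $N$. For two children with k clusters each, this takes exactly k merges.*

*Proof.* Call a nonempty set $B\subseteq N$ *admissible* if it has at most k points in each child. We show that the current clustering $\mathcal C$, with $m$ clusters, satisfies
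$$\operatorname{cost}(\mathcal C)\le\operatorname{cost}(B)\quad\text{for every admissible }B\text{ with }|B|\le m.\tag{3}$$

At the start, this holds for admissible sets of any size, by (2). If $B$ meets a child, that child's leaves are served by at most k points inside it, so they pay at least its optimal cost. If $B$ misses the child, each of its leaves pays the largest possible distance, $D(N)$.

Now let a cheapest merge turn $\mathcal C$ into $\mathcal C'$, and let $B$ be admissible with $|B|\le m-1$. Some child $S$ contains more centers than points of $B$. Take $c\in S$ from Theorem 1. Merging never increases the number of clusters that meet $S$, so $S$ contains at most k centers and hence fewer than k points of $B$. Thus $B\cup\{c\}$ is admissible, and Theorem 1 and (3) give
$$\operatorname{cost}(\mathcal C')\le\operatorname{cost}(\mathcal C)+\operatorname{cost}(B)-\operatorname{cost}(B\cup\{c\})\le\operatorname{cost}(B).$$

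The procedure stops either at the start or at $m=k$. Every nonempty set of at most k leaves is admissible, so the output is optimal. □

The same argument has two further consequences.

First, some cheapest merge always joins two centers that are consecutive from left to right. This is the leaf-center form of Theorem 1 of [1]. To see it, let $B$ be a cheapest admissible set with at most $m-1$ points. The centers left by any merge are admissible, so no merge gives a cost below $\operatorname{cost}(B)$. The merge of our Theorem 1 attains this cost. Since subtrees are intervals of leaves, one of $c$'s left and right neighbors among the centers is a closest center to it.

Second, the inductive step only needs $m\ge2$. Take $k=n$, so that every nonempty set is admissible, and keep merging from singletons. By (3), every clustering along the way is optimal for its number of clusters. This reproves the existence of the optimal k-median and k-means hierarchies of [2, 3] in ultrametrics.

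### 3.4 Finding an optimal clustering in O(n) time

To compute an optimum, we need not carry out the merges. Suppress the nodes with one child, which preserves all distances between leaves and keeps fewer than 2n nodes. Like the preprocessing in [1], this can be done while the tree is built. Arithmetic operations and comparisons take unit time.

Give each non-root node the weight
$$a(v)=|v|\cdot\big(D(\operatorname{parent}(v))-D(v)\big)\ge0.$$
The algorithm has three steps:

1. Give every leaf a score of zero.
2. Visit the non-root nodes, children before parents. At $v$, add $a(v)$ to the score of one currently highest-scoring leaf of $v$.
3. Return a set $C$ of k highest-scoring leaves.

**Theorem 3.** *For $1\le k\le n$, the set $C$ is an optimal set of k leaf centers. Both $C$ and a closest center for every leaf can be found in O(n) time.*

*Proof.* Let $B$ be any set of k leaves. Climb from a leaf $x$ to the first node that meets $B$. The increments of $D$ along the way sum to $d(x,B)$, so
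$$\operatorname{cost}(B)=\sum_{v\cap B=\emptyset}a(v).$$
We must therefore maximize $\operatorname{gain}(B)$, the total weight of the non-root nodes that meet $B$.

Follow the algorithm with a set $B'$, initially equal to $B$. When a leaf $\ell$ is about to receive $a(v)$, and $B'$ meets $v$ but omits $\ell$, replace one leaf of $B'\cap v$ by $\ell$. This does not lower the total score of $B'$. It also does not change which unvisited nodes $B'$ meets, since each of them contains $v$ or is disjoint from it.

Hence $B'$ collects $a(v)$ whenever $B$ meets $v$, and it ends with a total score of at least $\operatorname{gain}(B)$. On the other hand, each $a(v)$ goes to a single leaf of $v$, so no set has more score than gain. Therefore
$$\operatorname{gain}(C)\ge\operatorname{score}(C)\ge\operatorname{score}(B')\ge\operatorname{gain}(B).$$

Step 2 takes O(n) time, because a highest-scoring leaf of an internal node is among the leaves chosen at its children. Step 3 is a selection among n numbers, which takes O(n) time in the worst case [10]. For the assignments, an upward pass stores one center of $v$ at every node $v$ that meets $C$. A downward pass then gives every other node the center of its parent. □

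## 4 Questions

- With centers on internal nodes at path-length distance, can k-median on a 2-RHST still be solved exactly in O(n) time? Section 3.2 rules out cheapest merges, and Theorem 3 gives only a 2-approximation there.
- How far from optimal can cheapest merges be in that model? Our example gives a ratio of 129/121.
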